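\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent\textbf{Proof. }}{\hfill$\square$\par\medskip}

\begin{document}

\title{High excursion probabilities for Gaussian fields on arbitrary parameter sets: local comparison and products.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Almost surely bounded zero mean Gaussian fields of maximal variance one are considered, with no conditions on dimension, entropy or regular variation. We prove that two such fields have equivalent high excursion probabilities if their variances and correlations agree locally up to a second order remainder. The order of the remainder cannot be improved. It follows that, for a field with product covariance, the tail of the supremum of the modulus is equivalent to the product of the tails of the two factors, with an explicit normalization. We also extend Pickands' theorem, under an operator form of its conditions, to the norm of a stationary Gaussian process in any separable Banach space. Fractional Bessel processes in Banach spaces and fields on the Hilbert cube serve as examples.

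\medskip

\textbf{Keywords:} Gaussian field; large excursion; Slepian inequality; tensor product; Banach space valued process; Pickands' constant; Wills functional.

\section{Introduction.}

Our starting point is Piterbarg's paper \cite{P21} on high excursions of a Gaussian field on a finite dimensional manifold, with variance maximal on a submanifold. Its motivation is that the maximal norm of a Gaussian vector process is the maximum of a scalar field on a cylinder, the product of the time interval and the dual sphere.

Two principles can be seen in \cite{P21} and in other results of the Double Sum Method, see \cite{book}, \cite{DHR}, \cite{Nov}. First, the exact asymptotic behavior depends only on the local behavior of the variance and the correlation. Second, separate directions, such as time and sphere, contribute separate factors. Both principles are read off from an explicit answer, and this answer requires finite dimension, regular variation of the correlation and some structure of the set of maximal variance. For a general norm none of these is available.

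For general Gaussian fields one has Talagrand's criterion \cite{Tal} for the tail of the supremum to be equivalent to a normal tail, and Lifshits' expression \cite{Lif94} of the tail through the Laplace transform. There are also entropy bounds \cite{Sam}, and metric estimates for the logarithm of the Wills functional \cite{Mou}, \cite{DGZ}. These results give no local conditions under which two general fields have equivalent tails. Here we establish both principles for bounded Gaussian fields, and find how accurately the local behavior has to be known.

\subsection{General setting}

Let $X(t)$, $t\in S$, be a Gaussian field with covariance $R_X$, standard deviation $\sigma_X$ and correlation $r_X$. Either $S$ is countable, or it is a subset of a compact metric space on which $X$ is a.s. continuous. In the second case we call $X$ \emph{continuous}, and suprema may be taken over countable dense subsets. Thus any separable field is covered.

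\begin{condition}\label{C1}
The field has zero mean, is a.s. bounded, and $\sup_S\sigma_X=1$.
\end{condition}

Write
\[
P_X(A;u)=P(\sup_{t\in A}X(t)>u),\qquad P_X(u)=P_X(S;u),\qquad \Psi(u)=P(\xi>u),
\]
where $\xi$ is standard normal. The sign $\sim$ means that the ratio tends to one as $u\to\infty$. We shall see that the limit
\begin{equation}\label{deltaX}
\delta_X=\lim_{u\to\infty}u^{-1}\log\big(P_X(u)/\Psi(u)\big)\in[0,\infty)
\end{equation}
exists, and that it is zero for continuous fields; compare \cite{Lif}. Let $Y$ be a second field on $S$.

\begin{condition}\label{C2}
(Local domination of $Y$ by $X$). There are $C>0$ and $\varepsilon\in(0,1)$ such that
\[
\sigma_Y(t)\le\sigma_X(t)+C(1-\sigma_Y(t))^2,\qquad t\in S,
\]
and
\[
1-r_Y(s,t)\le(1-r_X(s,t))\big(1+C(1-R_X(s,t))\big)
\]
whenever $R_X(s,t)$, $\sigma_Y(s)$ and $\sigma_Y(t)$ all exceed $1-\varepsilon$.
\end{condition}

Our main result, Theorem \ref{Tcomp}, states that these two conditions imply $\limsup P_Y(u)/P_X(u)\le1$. For bounded fields of unit variance it gives
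\[
|r_Y-r_X|\le C\min(1-r_X,1-r_Y)^2\quad\Longrightarrow\quad P_Y(u)\sim P_X(u).
\]
No remainder of larger order is sufficient. The customary first order assumption $1-r_Y\sim1-r_X$ is sufficient only for a class of fields which we characterize, in the continuous unit variance case, in Theorem \ref{Tsharp}.

\subsection{Examples. Norms of Gaussian processes. Hilbert cube.}

In these examples $\zeta,\zeta_1,\zeta_2$ are zero mean Gaussian vectors in separable Banach spaces, normalized by $\sup_{\|f\|\le1}Ef(\zeta)^2=1$.

\textbf{Example. Bessel processes for an arbitrary norm.} Let $X$ satisfy Condition \ref{C1} and $\inf R_X>-1$. Let $\mathbf X$ be the Banach space valued Gaussian process with
\[
Ef(\mathbf X(s))g(\mathbf X(t))=R_X(s,t)\,Ef(\zeta)g(\zeta).
\]
Theorem \ref{Tprod}(a), with the field $f(\zeta)$ on the dual ball as the second factor, gives
\begin{equation}\label{norm}
P(\sup_t\|\mathbf X(t)\|>u)\sim\frac{P_X(u)}{\Psi(u)}\,P(\|\zeta\|>u).
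\end{equation}
So the scalar results in the stationary like, transition and Talagrand cases carry over to every norm. For fractional Brownian motion on $[0,1]$ with variance $t^\alpha$, the fraction in (\ref{norm}) is equivalent to $\alpha^{-1}H_\alpha(u^2/2)^{1/\alpha-1}$, to $2$, or to $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$, see \cite[Example 2.7]{DHR}. Here $H_\alpha$ is Pickands' constant.

For the Bessel process in $\mathbb R^d$ we get $2^{2-d/2}u^{d-2}e^{-u^2/2}/\Gamma(d/2)$. The constant printed in \cite[Section 1.2]{P21} is different; for $d=1$ the reflection principle confirms the present one. Earlier exact results treat particular norms: Euclidean \cite{chi}, \cite{PR}, finite dimensional $\ell_p$ \cite{Bai}, and Hilbert \cite{IM}, \cite{Alb}.

\textbf{Example. Gaussian operators.} Let $\zeta_1=\sum\xi_ix_i$ and $\zeta_2=\sum\xi_jy_j$, with independent standard normal coefficients. Chevet's inequality \cite{Che} bounds the mean of the injective (operator) norm of $\sum\xi_{ij}x_i\otimes y_j$. Theorem \ref{Tprod}(b) gives its exact tail,
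\[
P\Big(\Big\|\sum\xi_{ij}\,x_i\otimes y_j\Big\|>u\Big)\sim\frac{P(\|\zeta_1\|>u)\,P(\|\zeta_2\|>u)}{2\Psi(u)}.
\]

\textbf{Example. Hilbert cube.} For the field on $[0,1]^{\mathbb N}$ with covariance $\exp(-\pi^{-3}\sum_kk^{-4}(t_k-s_k)^2)$, Proposition \ref{Pinf} gives
\begin{equation}\label{cube}
P_X(u)\sim\frac{e^{\sqrt u}}{2\sqrt u}\,\Psi(u).
\end{equation}

\subsection{Tools. Pickands' functional.}

We do not split $S$ into shrinking blocks. The expectation which appears in Pickands' lemma is taken over the whole of $S$, and is differentiated along a segment joining two fields. The derivative is a weighted sum over pairs of points which compete for the maximum. We show that the weighted sum of $u^2(1-r)$ is $O(u)$, and that only pairs with $1-r=o(1/u)$ matter. Hence a relative change $O(1-r)$ of $1-r$ is negligible. This estimate, Lemma \ref{Lkey}, is the main new step. As in the classical bound for the double sum, it uses the half-sum of two values of the field.

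We use the following standard facts, see \cite{Lif}, \cite{Led}. Let $Z$ be a bounded zero mean Gaussian field with variances at most $v$, and let $M=\sup Z$.
\begin{itemize}
\item The set $\{Z(t)\}$ is totally bounded in $L^2$. Moreover $\operatorname{var}M\le v$ and $Ee^{\lambda(M-EM)}\le e^{\lambda^2v/2}$. In particular (Borell-TIS),
\begin{equation}\label{BTIS}
P(M>u)=o(\Psi(u))\quad\text{if }v<1.
\end{equation}
\item Decreasing the variances of the increments does not increase $EM$ (Sudakov--Fernique), and preserves the existence of a continuous version.
\item If $v\le1$, then $M$ is distributed as $q(\xi)$, where $q$ is nondecreasing, convex (Ehrhard's inequality) and $1$-Lipschitz (isoperimetric inequality).
\item For a smooth positive function $G$ of a standard Gaussian vector, $EG\log G-EG\log EG\le\frac12E(G|\nabla\log G|^2)$ (logarithmic Sobolev inequality).
\end{itemize}
We also need the McMullen--Vitale inequality, see \cite{Vit} or \cite[Proposition 2.10]{DGZ},
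\begin{equation}\label{MV}
E\exp\sup_t\big(Z(t)-\tfrac12EZ(t)^2\big)\le e^{EM}.
\end{equation}
Under Condition \ref{C1} we have $P_X(u)\ge\Psi(u)$ for $u>0$. So by (\ref{BTIS}) we may always restrict $X$ to $\{\sigma_X\ge1-\theta\}$, for any $\theta>0$.

\section{Reduction to Pickands' functional.}

Call a pair $(\gamma,b)$ \emph{admissible} if $\gamma(s,t)=\frac12E(Z(s)-Z(t))^2$ for a bounded zero mean Gaussian field $Z$ on $S$, and $b$ is a bounded function with $\inf_Sb=0$. For nonempty $A\subset S$ put $m(A)=E\sup_AZ$ and
\[
H(\gamma,b;A)=E\exp\sup_{t\in A}\big(Z(t)-\tfrac12EZ(t)^2-b(t)\big),\qquad W(u)=H(u^2\gamma,u^2b;S).
\]
For $b=0$ this is the Wills functional. Call $A$ \emph{$\varepsilon$-small} if $\gamma\le\varepsilon$ on $A\times A$ and $b\le\varepsilon$ on $A$. Put
\[
\delta(\varepsilon)=\sup\{m(A):A\text{ is $\varepsilon$-small}\},\qquad\delta=\lim_{\varepsilon\downarrow0}\delta(\varepsilon),\qquad\widehat W(u)=e^{-\delta^2/2}W(u).
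\]

\textbf{Smoothing.} Let $(U_i)$, $i\in F$, be a finite zero mean Gaussian vector with covariance matrix $\Sigma$. Let $g_{ij}=\frac12E(U_i-U_j)^2$, let $h_i$ be real numbers, and let $p\ge2$. Denote
\[
x_i=U_i-\tfrac12\Sigma_{ii}-h_i,\quad G=\Big(\sum_ie^{px_i}\Big)^{1/p},\quad\pi_i=\frac{e^{px_i}}{G^p},\quad\langle\eta\rangle=\frac{E(G\eta)}{EG}.
\]
Then $\sum\pi_i=1$ and $e^{\max x_i}\le G\le|F|^{1/p}e^{\max x_i}$. With derivatives taken in $x$,
\begin{equation}\label{der}
\partial_iG=\pi_iG,\qquad\partial_j\pi_i=p(\pi_i\mathbf 1_{i=j}-\pi_i\pi_j).
\end{equation}
Moreover,
\begin{equation}\label{Gamma}
\Gamma:=\sum_{i,j}\pi_i\pi_jg_{ij}=\sum_i\pi_i\Sigma_{ii}-Q,\qquad Q:=\sum_{i,j}\pi_i\pi_j\Sigma_{ij}.
\end{equation}

\begin{lemma}\label{Lint}
Let $U=\sqrt{1-\lambda}\,U^0+\sqrt\lambda\,U^1$ with independent $U^0,U^1$, and let $h=(1-\lambda)h^0+\lambda h^1$. Then
\[
\frac d{d\lambda}\log EG=\Big\langle\frac{p-1}2\sum_{i,j}\pi_i\pi_j(g^1_{ij}-g^0_{ij})+\sum_i\pi_i(h^0_i-h^1_i)\Big\rangle.
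\]
\end{lemma}

\begin{proof}
Let a dot denote $d/d\lambda$. Gaussian integration by parts gives
\[
\frac d{d\lambda}EG=\frac12\sum_{i,j}\dot\Sigma_{ij}E\partial_i\partial_jG-\sum_i\big(\tfrac12\dot\Sigma_{ii}+\dot h_i\big)E\partial_iG.
\]
By (\ref{der}), $\partial_i\partial_jG=G(p\pi_i\mathbf 1_{i=j}-(p-1)\pi_i\pi_j)$. Substitute this and use the identity (\ref{Gamma}) with $\dot\Sigma,\dot g$ in place of $\Sigma,g$.
\end{proof}

Such smoothing is familiar from Chatterjee's proof \cite{Cha} of the Sudakov--Fernique inequality. Part (i) of the next lemma is, for $b=0$, Mourtada's comparison theorem \cite[Theorem 4.1]{Mou}.

\begin{lemma}\label{Lprop}
(i) $H(\gamma,b;A)$ does not depend on the choice of $Z$. It is nondecreasing in $\gamma$ and $A$, nonincreasing in $b$, and subadditive in $A$.

(ii) If $\gamma=\gamma_1(s_1,t_1)+\gamma_2(s_2,t_2)$ and $b=b_1(t_1)+b_2(t_2)$ on $S_1\times S_2$, then $W=W_1W_2$.

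(iii) $\delta u\le\log W(u)\le m(S)u$ for all $u>0$, and $u^{-1}\log W(u)\to\delta$.

(iv) If $Z$ is continuous, then $\delta=0$.
\end{lemma}

\begin{proof}
(i) If $g^1\le g^0$ and $h^1\ge h^0$, the derivative in Lemma \ref{Lint} is nonpositive. Let $p\to\infty$ and then $F\uparrow A$. This gives the monotonicity in $\gamma$ and $b$, and hence the independence of $Z$. The assertions about $A$ are clear.

(ii) Take for $Z$ a sum of two independent fields.

(iii) Let $A$ be $\varepsilon$-small and $t_0\in A$. Computing $H$ with the field $Z-Z(t_0)$ and using Jensen's inequality, we get $\log W(u)\ge um(A)-2u^2\varepsilon$. Hence $\log W(u)\ge\delta u$. The upper bound follows from (\ref{MV}). The set $\{b\le\varepsilon\}$ is a union of finitely many, say $N$, $\varepsilon$-small sets. By (\ref{MV}),
\[
W(u)\le Ne^{u\delta(\varepsilon)}+e^{um(S)-u^2\varepsilon},
\]
which gives the limit.

(iv) For any $\eta>0$, $S$ is a finite union of sets with $m(A)\le\eta$. So $W(u)=O(e^{\eta u})$.
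\end{proof}

The next proposition is a variant of Lifshits' theorem \cite{Lif94}. We prove it because we need a form in which the variance has been turned into a trend. It implies (\ref{deltaX}), with $\delta_X=\delta$.

\begin{proposition}\label{Ptail}
Let $X$ satisfy Condition \ref{C1} and $\inf\sigma_X>0$. Then, for the pair $\gamma_X=1-r_X$, $b_X=1/\sigma_X-1$,
\[
P_X(u)\sim\widehat W(u)\Psi(u).
\]
\end{proposition}

\begin{proof}
Take $Z=X/\sigma_X$ and $M_u=\sup(Z-ub_X)$. Then $P_X(u)=P(M_u>u)$. The variable $M_u$ is distributed as $q(\xi)$, where $q(y)=y+D(y)$ is nondecreasing and $D=D_u$ is convex and nonincreasing. For $v>0$,
\begin{equation}\label{shift}
H(v^2\gamma_X,uvb_X;S)=Ee^{vM_u-v^2/2}=Ee^{vD(v+\xi)}.
\end{equation}

Choose $k^{-1}$-small sets $A_k$ with $m(A_k)\to\delta$, and points $t_k\in A_k$. Then
\[
M_u\ge Z(t_k)+\sup_{A_k}(Z-Z(t_k))-u/k.
\]
The supremum has mean $m(A_k)$ and variance at most $2/k$. Hence $M_u$ stochastically dominates $\xi+\delta$, that is, $D\ge\delta$.

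By Jensen's inequality and (\ref{shift}) with $v=u/2$, we have $e^{vD(v)}\le W(v)$. So $D(u/2)\le\delta+\eta$, where $0\le\eta=\eta(u)\to0$ by Lemma \ref{Lprop}(iii). By convexity,
\begin{equation}\label{flat}
\delta\le D(y)\le\delta+\eta,\qquad u|D(y)-D(u)|\le4\eta|y-u|\qquad\text{for }y\ge3u/4.
\end{equation}

Next, $D(0)\le ED(\xi)=EM_u\le m:=m(S)$. Therefore $D(y)\le m+\max(-y,0)$, and
\[
E\big(e^{uD(u+\xi)};\,\xi<-u/4\big)\le e^{um}\Psi(u/4)+e^{um-u^2/2}\to0.
\]
Together with (\ref{flat}) and (\ref{shift}) for $v=u$, this yields $W(u)\sim e^{uD(u)}$.

For large $u$ the function $q$ is strictly increasing on $[3u/4,\infty)$, and takes the value $u$ at a point $y_u=u-D(y_u)$ of this half-line. By (\ref{flat}), $D(y_u)\to\delta$ and $uD(y_u)-uD(u)\to0$. Thus
\[
P_X(u)=\Psi(y_u)\sim\Psi(u)e^{uD(y_u)-D(y_u)^2/2}\sim e^{-\delta^2/2}W(u)\Psi(u).
\]
\end{proof}

\section{Extracting an informative set of pairs.}

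Let $(\gamma,b)$ be admissible. On $S\times S$ consider
\[
Z^*(s,t)=\tfrac12(Z(s)+Z(t)),\qquad b^*(s,t)=\tfrac18\gamma(s,t)+\tfrac38(b(s)+b(t)).
\]
They define an admissible pair, whose characteristics we mark by a star.

\begin{lemma}\label{Lstar}
$1\le W(u)\le W^*(u)\le e^{m(S)u}$, and $\log(W^*(u)/W(u))=o(u)$.
\end{lemma}

\begin{proof}
On the diagonal $(Z^*,b^*)$ coincides with $(Z,b)$, and $\sup Z^*=\sup Z$. This gives the inequalities. Let $A\subset S\times S$ be $\varepsilon$-small, and let $A'\subset S$ consist of all coordinates of its points. For $(s,t)\in A$, both $Z(s)$ and $Z(t)$ lie within $L^2$-distance $2\sqrt\varepsilon$ of $Z^*(s,t)$, and $b(s),b(t)\le8\varepsilon/3$. So $A'$ is $15\varepsilon$-small. Since $m^*(A)\le m(A')$, we get $\delta^*\le\delta$. Now apply Lemma \ref{Lprop}(iii).
\end{proof}

Let $\kappa\ge1$ be an upper bound for $m(S)$, $\sup EZ^2$ and $\sup b$. Fix $u\ge2$ and a finite nonempty $F\subset S$. Apply the smoothing to $U_i=uZ(i)$ and $h_i=u^2b(i)$, so that $g_{ij}=u^2\gamma(i,j)$. Put
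\[
w_{ij}=g_{ij}+h_i+h_j,\quad W_F(u)=H(u^2\gamma,u^2b;F),\quad\Lambda=\log\frac{W^*(u)}{W_F(u)}+4\log u.
\]
Note that $\Lambda\ge1$, $h_i\le\kappa u^2$, $g_{ij}\le2\kappa u^2$ and $w_{ij}\le4\kappa u^2$. The informative pairs are those with $w_{ij}\le8\Lambda$.

\begin{lemma}\label{Lkey}
There is $C_\kappa$, depending only on $\kappa$, such that for all $p\ge p_0(|F|,u,\kappa)$,
\[
J:=\Big\langle(p-1)\sum_{i,j}\pi_i\pi_jg_{ij}w_{ij}+\sum_i\pi_ih_i^2\Big\rangle\le C_\kappa(u\Lambda+\Lambda^2).
\]
\end{lemma}

\begin{proof}
The variance of $(U_i+U_j)/2$ equals $(\Sigma_{ii}+\Sigma_{jj}-g_{ij})/2$. Hence
\[
y_{ij}:=\tfrac12(x_i+x_j)+\tfrac18w_{ij}=uZ^*(i,j)-\tfrac12u^2EZ^*(i,j)^2-u^2b^*(i,j).
\]
Put $G^*=(\sum_{i,j}e^{py_{ij}})^{1/p}$ and $M=\max U_i$. Take $p$ so large that $|F|^{2/p}\le2$. Then
\[
EG^*\le2W^*(u),\qquad G^*\le2e^M,\qquad W_F(u)\le EG\le2e^{\kappa u}.
\]
For both $\widetilde G=G$ and $\widetilde G=G^*$, the gradient of $\log\widetilde G$ in $x$ is a probability vector. Integration by parts, with (\ref{der}) and (\ref{Gamma}), gives
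\begin{equation}\label{ibp}
E\Big(\widetilde G\sum_i\pi_iU_i\Big)=E\Big(\widetilde G\sum_{i,j}\Sigma_{ij}\pi_i\,\partial_j\log\widetilde G\Big)+pE(\widetilde G\Gamma).
\end{equation}

\emph{Step 1: all pairs.} For $\widetilde G=G$, (\ref{ibp}) reads $p\langle\Gamma\rangle=\langle\sum\pi_iU_i\rangle-\langle Q\rangle$. From $\sum\pi_ix_i\le\log G$ and (\ref{Gamma}),
\[
\sum\pi_iU_i\le\log G+\tfrac12(Q+\Gamma)+\sum\pi_ih_i.
\]
The logarithmic Sobolev inequality gives $\langle\log G\rangle\le\log EG+\frac12\langle Q\rangle$. When these three relations are combined, $Q$ cancels, and we get
\begin{equation}\label{all}
(p-\tfrac12)\langle\Gamma\rangle\le\kappa u+1+\Big\langle\sum\pi_ih_i\Big\rangle.
\end{equation}

\emph{Step 2: a rough bound with weight $G^*$.} Put $L=3\kappa u^2$. We have $Ee^{2M}\le e^{2\kappa u+2\kappa u^2}\le e^L$ and $M\le L+e^{M-L}$. So $E(G^*M)\le2LW^*(u)+2$. Since $|\Sigma_{ij}|\le\kappa u^2$, (\ref{ibp}) for $\widetilde G=G^*$ gives
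\begin{equation}\label{rough}
pE(G^*\Gamma)\le E\big(G^*(M+\kappa u^2)\big)\le9\kappa u^2W^*(u).
\end{equation}

\emph{Step 3: non-informative pairs.} Suppose that $w_{ij}>8\Lambda$. Then either $\pi_i\pi_j<e^{-2p}$, or
\[
G\le e^{1+(x_i+x_j)/2}\le e^{1-\Lambda}G^*.
\]
Also $e^{-\Lambda}W^*(u)/EG\le u^{-4}$, by the definition of $\Lambda$. Use this alternative first with $i=j$, and then for all pairs together with (\ref{rough}). For $p\ge p_0(|F|,u,\kappa)$ we obtain
\begin{align*}
\Big\langle\sum_{h_i>4\Lambda}\pi_i\Big\rangle&\le2eu^{-4}+|F|e^{-p}\le6u^{-4},\\
p\Big\langle\sum_{w_{ij}>8\Lambda}\pi_i\pi_jg_{ij}\Big\rangle&\le9e\kappa u^{-2}+2\kappa u^2|F|^2pe^{-2p}\le25\kappa u^{-2}.
\end{align*}
The first line gives $\langle\sum\pi_ih_i\rangle\le4\Lambda+2\kappa$ and $\langle\sum\pi_ih_i^2\rangle\le16\Lambda^2+6\kappa^2$. By the second line, the non-informative pairs contribute at most $100\kappa^2$ to $J$. Estimating the informative pairs by (\ref{all}), we arrive at
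\[
J\le8\Lambda(\kappa u+1+4\Lambda+2\kappa)+16\Lambda^2+106\kappa^2.
\]
\end{proof}

For admissible pairs on the same set write $(\gamma_1,b_1)\preceq(\gamma_0,b_0)$ if, for some $K>0$ and all $s,t$,
\begin{equation}\label{dom}
\begin{gathered}
b_0(t)\le b_1(t)+Kb_1(t)^2,\\
\gamma_1(s,t)\le\gamma_0(s,t)\big(1+K(\gamma_0(s,t)+b_0(s)+b_0(t))\big).
\end{gathered}
\end{equation}
Call the pairs \emph{equivalent} if this relation holds in both directions.

\begin{proposition}\label{Pcomp}
If $(\gamma_1,b_1)\preceq(\gamma_0,b_0)$, then $\limsup_{u\to\infty}\widehat W_1(u)/\widehat W_0(u)\le1$. For equivalent pairs, $\delta_1=\delta_0$ and $W_1\sim W_0$.
\end{proposition}

\begin{proof}
Let $Z_\lambda=\sqrt{1-\lambda}\,Z_0+\sqrt\lambda\,Z_1$ with independent summands, so that $\gamma_\lambda=(1-\lambda)\gamma_0+\lambda\gamma_1$. Let $b_\lambda=(1-\lambda)b_0+\lambda b_1$. With $K_1=1+K\sup b_1$ we have $b_0\le K_1b_1$. Hence $\inf b_\lambda=0$ and $b_0\le K_1b_\lambda$. All the pairs $(\gamma_\lambda,b_\lambda)$ are admissible, with a common $\kappa$.

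Where $b_0>b_1$ we have $b_1\le b_\lambda$, and where $\gamma_1>\gamma_0$ we have $\gamma_0\le\gamma_\lambda$. So (\ref{dom}) implies, everywhere,
\[
b_0-b_1\le Kb_\lambda^2,\qquad\gamma_1-\gamma_0\le KK_1\gamma_\lambda\big(\gamma_\lambda+b_\lambda(s)+b_\lambda(t)\big).
\]
Therefore the derivative in Lemma \ref{Lint} is at most $KK_1u^{-2}J$, with $J$ computed for $(\gamma_\lambda,b_\lambda)$. Apply Lemma \ref{Lkey}, integrate in $\lambda$, let $p\to\infty$, and then let $F\uparrow S$. The last passage is justified by bounded convergence, since $W_{\lambda,F}(u)\ge e^{-\kappa u^2}$. We get
\[
\log\frac{W_1(u)}{W_0(u)}\le KK_1C_\kappa\int_0^1\big(\ell_\lambda(u)+\ell_\lambda(u)^2\big)d\lambda,\qquad\ell_\lambda(u)=\frac1u\log\frac{u^4W^*_\lambda(u)}{W_\lambda(u)}.
\]
By Lemma \ref{Lstar}, $0\le\ell_\lambda(u)\le\kappa+4$, and $\ell_\lambda(u)\to0$ for each $\lambda$. Hence $\limsup W_1/W_0\le1$, and so $\delta_1\le\delta_0$. If $\delta_1=\delta_0$, the assertion follows. If $\delta_1<\delta_0$, then $W_1/W_0\to0$ by Lemma \ref{Lprop}(iii).
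\end{proof}

\section{Exact asymptotic behavior.}

\subsection{Local comparison.}

\begin{theorem}\label{Tcomp}
Let $X$ and $Y$ satisfy Conditions \ref{C1} and \ref{C2}. Then
\[
\limsup_{u\to\infty}P_Y(u)/P_X(u)\le1.
\]
If Condition \ref{C2} also holds with $X$ and $Y$ interchanged, then $P_Y(u)\sim P_X(u)$.
\end{theorem}

\begin{proof}
By the first part of Condition \ref{C2}, $\sigma_X\to1$ as $\sigma_Y\to1$. Choose $\theta>0$ so that $\sigma_X,\sigma_Y>1-\varepsilon/4$ on $A=\{\sigma_Y\ge1-\theta\}$. Both fields satisfy Condition \ref{C1} on $A$. Since $P_Y(u)\sim P_Y(A;u)$ and $P_X(A;u)\le P_X(u)$, we may assume that $S=A$. Then $b_X-b_Y\le4Cb_Y^2$. Further,
\[
1-R_X(s,t)\le\gamma_X(s,t)+(1-\sigma_X(s))+(1-\sigma_X(t)),\qquad1-\sigma_X\le b_X.
\]
If $R_X(s,t)>1-\varepsilon$, this and Condition \ref{C2} give the second line of (\ref{dom}). Otherwise $\gamma_X(s,t)\ge\varepsilon/2$, and $\gamma_Y\le2\le8\varepsilon^{-2}\gamma_X^2$. Thus $(\gamma_Y,b_Y)\preceq(\gamma_X,b_X)$, and Propositions \ref{Ptail} and \ref{Pcomp} apply.
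\end{proof}

\subsection{Fields with product covariance.}

We first record how the excursion probability is distributed over $S$. Let $X$ satisfy Condition \ref{C1}. Identify $t$ with $X(t)\in L^2$, so that the closure $\overline S$ is compact. Let $\tau_u$ be any random point of $S$ such that $X(\tau_u)>u$ on the event $\{\sup X>u\}$. Let $\nu_u$ be its conditional law given this event. Every sequence of levels tending to infinity has a subsequence along which $\nu_u$ converges weakly.

\begin{lemma}\label{Lloc}
Let $\nu_u\to\nu$ weakly along a sequence $u\to\infty$. Then $\nu$ is concentrated on the unit sphere of $L^2$. Along this sequence $P_X(A\cap S;u)/P_X(u)\to\nu(A)$ for every Borel set $A\subset\overline S$ with $\nu(\partial A)=0$.
\end{lemma}

\begin{proof}
The first assertion follows from (\ref{BTIS}). Let $A^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $A$. For $s\in A$ and $t\notin A^\varepsilon$, the variance of $(X(s)+X(t))/2$ is at most $1-\varepsilon^2/4$. By (\ref{BTIS}),
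\[
\nu_u(A)\le P_X(A\cap S;u)/P_X(u)\le\nu_u(A^\varepsilon)+o(1).
\]
Let $u\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{Tprod}
Let $X_1$ on $S_1$ and $X_2$ on $S_2$ satisfy Condition \ref{C1}, and let $\delta_1,\delta_2$ be their constants (\ref{deltaX}). Let $X$ be the zero mean Gaussian field on $S_1\times S_2$ with covariance $R_{X_1}(s_1,t_1)R_{X_2}(s_2,t_2)$.

(a) If $\inf R_{X_1}>-1$, then
\begin{equation}\label{prod}
P_X(u)\sim e^{-\delta_1\delta_2}\,\frac{P_{X_1}(u)P_{X_2}(u)}{\Psi(u)}.
\end{equation}

(b) Without this restriction,
\[
P(\sup|X|>u)\sim e^{-\delta_1\delta_2}\,\frac{P(\sup|X_1|>u)\,P(\sup|X_2|>u)}{2\Psi(u)}.
\]
The exponential factor equals one if at least one of $X_1,X_2$ is continuous.
\end{theorem}

\begin{proof}
The increments of $X$ are dominated in variance by those of $\sqrt2(X_1+X_2)$, with independent summands. So $X$ satisfies Condition \ref{C1}.

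(a) Restrict $X_k$ to $\{\sigma_{X_k}\ge1-\theta\}$, and let $(\gamma_k,b_k)$ be its pair. For small $\theta$ there is $\varepsilon>0$ with $\gamma_1\le2-\varepsilon$. The pair of $X$ is
\[
\gamma=\gamma_1+\gamma_2-\gamma_1\gamma_2,\qquad b=b_1+b_2+b_1b_2.
\]
We have $\gamma=\gamma_1(1-\gamma_2/2)+\gamma_2(1-\gamma_1/2)\ge\varepsilon\gamma_2/2$. Hence $\gamma_1+\gamma_2\le\gamma+2\gamma_2\le(1+4/\varepsilon)\gamma$, and
\[
0\le\gamma_1+\gamma_2-\gamma\le(1+4/\varepsilon)^2\gamma^2,\qquad0\le b-(b_1+b_2)\le(b_1+b_2)^2.
\]
So $(\gamma,b)$ is equivalent to $(\gamma_1+\gamma_2,b_1+b_2)$. By Proposition \ref{Pcomp} and Lemma \ref{Lprop}, $W\sim W_1W_2$ and $\delta=\delta_1+\delta_2$. Proposition \ref{Ptail}, applied to the three fields, gives (\ref{prod}).

(b) Replace $S_k$ by the symmetric set $\{\pm X_k(t)\}\subset L^2$. This removes the moduli and does not change $\delta_k$. Let $\rho(u)$ be the ratio of the left side of (\ref{prod}) to the right side. It suffices to prove that $\rho(u)\to1/2$ along any sequence for which the measures $\nu_u$ of the field $X_1$ converge to some $\nu$.

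There is a vector $z$ with $\nu\{s:(s,z)=0\}=0$. Indeed, by Fubini's theorem almost every value of a nondegenerate Gaussian vector in the closed linear span of $S_1$ has this property. Put $A_\varepsilon=\{s\in\overline S_1:(s,z)\ge\varepsilon\}$. By symmetry and Lemma \ref{Lloc}, $\nu(A_0)=\nu(-A_0)=1/2$.

Let $\varepsilon\ge0$ be such that $\nu(\partial A_\varepsilon)=0<\nu(A_\varepsilon)$. By Lemma \ref{Lloc} and (\ref{deltaX}), the restriction of $X_1$ to $A_\varepsilon\cap S_1$ satisfies Condition \ref{C1} and has the same constant $\delta_1$. If $\varepsilon>0$, its covariance is at least $-1+2\varepsilon^2/\|z\|^2$. Then (a) gives $\liminf\rho(u)\ge\nu(A_\varepsilon)$, and $\nu(A_\varepsilon)\to1/2$ as $\varepsilon\downarrow0$.

Since $X(-s,-t)=X(s,t)$, the supremum of $X$ equals its supremum over $(A_0\cap S_1)\times S_2$. The relation $(\gamma,b)\preceq(\gamma_1+\gamma_2,b_1+b_2)$ needs no condition on $R_{X_1}$, so the upper bound in (\ref{prod}) is valid on this set. It gives $\limsup\rho(u)\le\nu(A_0)=1/2$.
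\end{proof}

\subsection{Stationary processes in a Banach space.}

Now the covariance need not be a product. Let $\mathbf X(t)$ be a zero mean stationary Gaussian process with continuous paths in a separable Banach space. Let $\mathcal V$ be the dual unit ball, and let $R_t(f,g)=Ef(\mathbf X(0))g(\mathbf X(t))$.

\begin{condition}\label{C3}
We have $\max_{\mathcal V}R_0(f,f)=1$, and $R_t(f,g)<1$ for $f,g\in\mathcal V$ and $0<t\le T$. For some $\alpha\in(0,2]$, uniformly in $f,g\in\mathcal V$,
\[
R_t(f,g)=R_0(f,g)-t^\alpha(c(f,g)+o(1)),\qquad t\downarrow0.
\]
Moreover, $c(f,f)>0$ on $\mathcal M=\{f\in\mathcal V:R_0(f,f)=1\}$.
\end{condition}

Nothing is assumed about the smoothness of the norm or the structure of $\mathcal M$.

\begin{theorem}\label{TBan}
Let Condition \ref{C3} hold, and let $f^*$ be any random element of $\mathcal V$ with $f^*(\mathbf X(0))=\|\mathbf X(0)\|$. Then
\[
P\big(\max_{[0,T]}\|\mathbf X(t)\|>u\big)\sim H_\alpha Tu^{2/\alpha}\,E\big(c(f^*,f^*)^{1/\alpha};\ \|\mathbf X(0)\|>u\big).
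\]
\end{theorem}

\begin{proof}
We may assume that the space is the closed linear support of $\mathbf X(0)$. Then $f\mapsto f(\mathbf X(0))$ embeds the weak$^*$ compact set $\mathcal V$ homeomorphically in $L^2$. The field $X(f,t)=f(\mathbf X(t))$ is continuous, and so is the function $c$.

Apply Lemma \ref{Lloc} to $X(\cdot,0)$ with $\tau_u=f^*$, and pass to a sequence along which $\nu_u\to\nu$. Put $N(u)=H_\alpha u^{2/\alpha}P(\|\mathbf X(0)\|>u)$. It suffices to show that
\begin{equation}\label{goal}
P_X(u)/N(u)\to T\int_{\mathcal M}c(f,f)^{1/\alpha}\nu(df),
\end{equation}
since this limit is positive. Let $\sigma_0$ and $r_0$ refer to $X(\cdot,0)$. For $s\le t$ and $f,g$ near $\mathcal M$,
\begin{equation}\label{split}
1-r_X((f,s),(g,t))=1-r_0(f,g)+(t-s)^\alpha\,\frac{c(f,g)+o(1)}{\sigma_0(f)\sigma_0(g)}.
\end{equation}
Fix $\varepsilon\in(0,1)$. By compactness, a neighbourhood of $\mathcal M$ can be split into finitely many sets $A_k$, with $\nu(\partial A_k)=0$ and $\sigma_0\ge1/2$ on $A_k$, having the following property. For some $c_k>0$ and $\theta>0$, both $c(f,f)$ and the fraction in (\ref{split}) lie between $(1\mp\varepsilon)c_k$ whenever $f,g\in A_k$ and $t-s\le\theta$. The rest of $\mathcal V$ is negligible by (\ref{BTIS}).

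Let $A\subset A_k$ with $\nu(\partial A)=0$, and let $I$ be an interval with $0<|I|\le\theta$. We claim that all limit points of $P_X(A\times I;u)/N(u)$ lie between
\begin{equation}\label{cell}
((1\mp\varepsilon)c_k)^{1/\alpha}\,|I|\,\nu(A).
\end{equation}
If $\sup_A\sigma_0<1$, all these numbers vanish. Otherwise, by (\ref{split}) and Lemma \ref{Lprop}(i),(ii), the ratio of the functional $W(u)$ of $X$ on $A\times I$ to that of $X(\cdot,0)$ on $A$ lies between the two values of
\[
H(\lambda|t-s|^\alpha,0;I),\qquad\lambda=(1\mp\varepsilon)c_ku^2.
\]
By self-similarity and the definition of Pickands' constant, this quantity is equivalent to $H_\alpha\lambda^{1/\alpha}|I|$. Proposition \ref{Ptail}, with $\delta=0$, and Lemma \ref{Lloc} now give the claim.

Split $[0,T]$ into intervals $I_l$ of length at most $\theta$. Summing (\ref{cell}) over the sets $A_k\times I_l$ and letting $\varepsilon\to0$, we get the upper bound in (\ref{goal}).

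For the lower bound, shrink each $A_k$ to a compact subset with $\nu$-null boundary and almost the same measure. Shrink the $I_l$ to disjoint closed intervals of almost the same lengths. By Condition \ref{C3} and compactness, the covariance between values of $X$ on two different products is bounded above by a number less than one. By (\ref{BTIS}) for half-sums, a joint excursion on two products has probability $o(\Psi(u))$. The number of products does not depend on $u$, so Bonferroni's inequality and (\ref{cell}) complete the proof.
\end{proof}

\subsection{Infinite dimensional parameter sets.}

Lemma \ref{Lprop}(ii) extends to a countable product of compact sets $S_k$ carrying continuous pairs, provided that $\sum_k(m(S_k)+\sup b_k)<\infty$ and each $b_k$ vanishes at a point $o_k$. Indeed, take independent fields $Z_k$ with $Z_k(o_k)=0$. Their sum converges uniformly a.s. The suprema in the exponents are nonnegative, so $W=\prod_kW_k$ by monotone convergence.

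\begin{proposition}\label{Pinf}
Let $X$ be a continuous zero mean Gaussian field on $S$, with $0<\sigma_X\le1$ and $r_X(s,t)<1$ for $s\ne t$.

(a) Let $S=[0,1]^{\mathbb N}$, $\gamma(s,t)=\sum a_k|t_k-s_k|^\alpha$ and $b(t)=\sum c_kt_k^\beta$. Here $\alpha\in(0,2]$, $\beta>0$, $a_k>0$, $c_k\ge0$ and $\sum(\sqrt{a_k}+c_k)<\infty$. Assume that $1-r_X=\gamma+O(\gamma^2)$, $1-\sigma_X=b+O(b^2)$, and $\sigma_X<1$ where $b>0$. Then
\[
P_X(u)\sim\Psi(u)\prod_{k=1}^\infty E\exp\max_{t\in[0,1]}\big(u\sqrt{2a_k}\,B(t)-u^2a_kt^\alpha-u^2c_kt^\beta\big),
\]
where $B$ is fractional Brownian motion with variance $t^\alpha$.

(b) Let $S$ be a convex compact subset of a Hilbert space, with intrinsic volumes $V_j(S)$. If $\sigma_X=1$ and $1-r_X(s,t)=\frac12\|s-t\|^2+O(\|s-t\|^4)$, then
\[
P_X(u)\sim\Psi(u)\sum_{j=0}^\infty V_j(S)\big(u/\sqrt{2\pi}\big)^j.
\]
\end{proposition}

\begin{proof}
In (b) put $\gamma=\frac12\|s-t\|^2$ and $b=0$. In both cases the expansions and compactness give $\gamma\le C\gamma_X$ and $b\le Cb_X$. So $(\gamma,b)$ is admissible and equivalent to $(\gamma_X,b_X)$. By Propositions \ref{Ptail} and \ref{Pcomp}, $P_X\sim W\Psi$. In (a), $W$ is the stated product. In (b), $W$ is the stated series by Tsirelson's formula, see \cite{Tsi} or \cite[Theorem 2.8]{DGZ}.
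\end{proof}

For $\alpha=2$ and $c_k=0$ the factors in (a) equal $1+u\sqrt{a_k/\pi}$. For $a_k=\pi^{-3}k^{-4}$ their product is $\sinh\sqrt u/\sqrt u$, which gives (\ref{cube}). Part (b) is an infinite dimensional counterpart of the Euler characteristic formula \cite{AT}.

\subsection{Sharpness.}

Call two unit variance fields \emph{first order equivalent} if for every $\varepsilon>0$ we have $|\gamma_Y-\gamma_X|\le\varepsilon\gamma_X$ whenever $\min(\gamma_X,\gamma_Y)$ is small enough. This is the accuracy used in the local homogeneity condition of \cite{P21}.

\begin{theorem}\label{Tsharp}
(a) Let $\omega\ge0$ be nondecreasing, with $\omega(x)/x\to\infty$ as $x\downarrow0$. There are continuous fields $X,Y,Y'$ satisfying Condition \ref{C1} such that
\begin{align*}
\sigma_Y&=\sigma_X,&0&\le r_X-r_Y\le(1-r_X)\,\omega(1-r_X),\\
r_{Y'}&=r_X,&0&\le\sigma_{Y'}-\sigma_X\le(1-\sigma_X)\,\omega(1-\sigma_X),
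\end{align*}
and $\limsup P_Y/P_X=\limsup P_{Y'}/P_X=\infty$.

(b) Let $X$ be a continuous zero mean Gaussian field of unit variance, and let $\Pi=P_X/\Psi$. The relation $P_Y\sim P_X$ holds for all such fields $Y$ first order equivalent to $X$ if and only if
\begin{equation}\label{irv}
\lim_{\lambda\downarrow1}\limsup_{u\to\infty}\Pi(\lambda u)/\Pi(u)=1.
\end{equation}
\end{theorem}

\begin{proof}
(a) We may assume that $\omega\le1/2$. Choose $0<a_k\le16^{-k}$ with $\varepsilon_k:=\omega(a_k/2)\ge8^ka_k$. Let $\xi_i$ be independent standard normal variables. Choose $N_k$ so that $\mu_k:=E\max_{1\le i\le N_k}\xi_i$ satisfies $2^{-k}\le\mu_k\sqrt{a_k}\le2^{1-k}$. On $S=\prod_k\{0,\dots,N_k\}$ put
\[
\gamma(s,t)=\sum a_k\mathbf 1_{s_k\ne t_k},\qquad b(t)=\sum a_k\mathbf 1_{t_k\ne0}.
\]
The corresponding field $Z(t)=\sum\sqrt{a_k}\,\xi_{k,t_k}$ is continuous. Define $X$ by $r_X=e^{-\gamma}$ and $\sigma_X=1/(1+b)$. Define $Y$ by replacing $a_k$ with $a_k(1+\varepsilon_k)$ in $\gamma$, and $Y'$ by replacing $a_k$ with $a_k(1-\varepsilon_k)$ in $b$.

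The relative change of $\gamma$ is at most $\omega(\gamma/2)$, and that of $b$ is at most $\omega(b/2)$. The functions $1-e^{-x}$ and $x/(1+x)$ are concave, vanish at zero, and are at least $x/2$ on $[0,1]$. This gives the required inequalities.

The pairs $(1-e^{-\gamma},b)$ and $(\gamma,b)$ are equivalent. Hence $P_X(u)\sim\Psi(u)\prod_k\varphi_k(u\sqrt{a_k},u^2a_k)$, and similarly for $Y$ and $Y'$, where
\[
\varphi_k(x,h)=e^{-x^2/2}E\exp\max\big(x\xi_0,\ x\max_{1\le i\le N_k}\xi_i-h\big).
\]
By Lemma \ref{Lprop}(i), no factor decreases when we pass to $Y$ or $Y'$. Put $v(x)=\log E\exp(x\max_{1\le i\le N_k}\xi_i)-x^2/2$. Then
\[
v'(x)\ge\mu_k-x,\qquad e^{v(x)-h}\le\varphi_k(x,h)\le1+e^{v(x)-h}.
\]
Take the level $u_k$ at which $x=u_k\sqrt{a_k}=\mu_k/4$, and so $h=x^2$. There $v(x)\ge h$, whence $\varphi_k\le2e^{v(x)-h}$. For $Y'$ the $k$th factor is thus multiplied by at least $\frac12e^{\varepsilon_kx^2}$. For $Y$ it is multiplied by at least
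\[
\tfrac12\exp\big(v(x\sqrt{1+\varepsilon_k})-v(x)\big)\ge\tfrac12e^{2\varepsilon_kx^2/3}.
\]
It remains to note that $\varepsilon_kx^2\ge2^k/16$ and $u_k\to\infty$.

(b) Write $\gamma=\gamma_X$. We have $\Pi\sim W$, and $W$ is nondecreasing. If $Y$ is first order equivalent to $X$, then $(\lambda^{-2}\gamma,0)\preceq(\gamma_Y,0)\preceq(\lambda^2\gamma,0)$ for every $\lambda>1$. By Proposition \ref{Pcomp},
\[
(1+o(1))W(u/\lambda)\le W_Y(u)\le(1+o(1))W(\lambda u).
\]
So (\ref{irv}) is sufficient.

If (\ref{irv}) fails, there are $c>1$ and $u_k\to\infty$ with $W(u_k)\ge cW(u_k\sqrt{1-2^{-k}})$. For $\theta\in(0,1]$ let $Z_\theta$ have covariance $\theta e^{-\gamma/\theta}$. Half the variance of its increment is $\gamma_\theta=\theta(1-e^{-\gamma/\theta})\le\gamma$. Given $\eta>0$, cover $S$ by $N$ sets on each of which $E\sup X\le\eta$. The Sudakov--Fernique inequality and concentration give $E\sup Z_\theta\le\eta+\sqrt{2\theta\log N}$. So we can choose $\theta_k$ with $u_kE\sup Z_{\theta_k}\le1/k$.

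The function $1-\sum_{k\ge1}2^{-k}\gamma_{\theta_k}$ is a mixture of correlation functions. It defines a continuous field $Y$, which is first order equivalent to $X$. Since $\gamma_Y\le(1-2^{-k})\gamma+\gamma_{\theta_k}$, Lemma \ref{Lprop}, applied to the diagonal of $S\times S$, gives
\[
W_Y(u_k)\le W(u_k\sqrt{1-2^{-k}})\,e^{1/k}\le c^{-1}e^{1/k}W(u_k).
\]
Hence $P_Y$ is not equivalent to $P_X$.
\end{proof}

\section{Conclusion. Summary of main results.}

For bounded zero mean Gaussian fields of maximal variance one, the exact asymptotic behavior of $P_X(u)$ is determined by the local variance and correlation, known with the accuracy of Condition \ref{C2} in both directions (Theorem \ref{Tcomp}). This accuracy cannot be relaxed in general. For continuous unit variance fields, first order information suffices exactly under (\ref{irv}) (Theorem \ref{Tsharp}). That relation holds for the regularly varying prefactors of Pickands' theory, and fails for the field in (\ref{cube}).

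For product covariances the tail factorizes, with a factor $1/2$ for moduli and a factor $e^{-\delta_1\delta_2}$ which can differ from one only for two discontinuous fields (Theorem \ref{Tprod}). For a process in a separable Banach space, the problem on the cylinder is thereby reduced to one section of it. This holds both for the covariances in (\ref{norm}) and under Condition \ref{C3} (Theorem \ref{TBan}). The tail of the norm of a single Gaussian vector enters these answers as given. All assertions concern fixed fields, and no rate of convergence is claimed.

\end{document}
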